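# Universal DAG-Structured Clustering with Almost Linearly Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A DAG-structured clustering can store flat partitions that no single tree can hold together. We determine how large it must be to store an approximation of *every* center-based partition. Every metric on $N$ points with quasi-polynomial spread has a DAG with $N^{1+o(1)}$ nodes and the following property. For every $k$, every set of $k$ centers and every weighting of the points, exactly $k$ nodes partition the data at $O(\log N/\log\log N)$ times the $\ell_p$ cost of the nearest-center partition. For Euclidean data of any dimension the factor is $O(\sqrt{\log N/\log\log N})$. Both factors are optimal, even among DAGs of quasi-polynomial size. For smaller factors $\alpha$, the optimal sizes are $\exp(N^{\Theta(1/\alpha)})$ and $\exp(N^{\Theta(1/\alpha^2)})$, respectively. In bounded doubling dimension, $N\,\mathrm{polylog}\,N$ nodes give factor $1+\varepsilon$ at every point. None of these results assumes that the data are separated.

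## 1 Introduction

A dataset rarely has only one useful partition. The desired clusters change with their number, with the objective, and with the subpopulation of interest. A hierarchical clustering prepares for these choices by storing $O(N)$ clusters, from which a flat partition is selected later. Since its clusters cannot cross, some choices are lost when the tree is built.

Monath et al. (2021) propose storing a directed acyclic graph (DAG) of possibly overlapping clusters instead. Their algorithm, Llama, builds $O(N^2)$ nodes. It provably contains a target partition under a separation condition on which standard tree-building algorithms can fail.

That guarantee concerns one partition of a favorable dataset, whereas the purpose of a DAG is to hold many alternatives. We therefore ask whether a small DAG can hold all of them. There are $2^N-1$ sets of centers, and each induces a nearest-center partition. We want one pool of clusters, fixed in advance, from which each of these partitions can be approximately assembled with exactly one cluster per center. The difficulty is that a center's cell may depend on all the other centers, while a member of a small pool is specified by $O(\log N)$ bits.

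**Contributions:** We construct such DAGs and prove matching lower bounds.

| Data | Quantity preserved | Factor | Nodes |
|---|---|---|---|
| Any metric | weighted $\ell_p$ cost | $\Theta(\log N/\log\log N)$ | $N^{1+o(1)}$ |
| Euclidean | weighted $\ell_p$ cost | $\Theta(\sqrt{\log N/\log\log N})$ | $N^{1+o(1)}$ |
| Any metric | each point's distance | $(\log N)^{1+\delta}$ | $N^{1+O(1/\delta)}$ |
| Bounded doubling dimension | each point's distance | $1+\varepsilon$ | $N\,\mathrm{polylog}\,N$ |

Here $p=1$ gives $k$-median and $p=2$ gives the square root of the $k$-means cost. We also determine the trade-off between size and accuracy down to constant factors. In bounded dimension, our DAG contains exactly every partition that has a fixed positive margin.

## 2 Clustering Structures

Let $(X,d)$ be a metric space with $N$ points, smallest distance $1$ and diameter $\Phi$. We take $N$ sufficiently large. Except in Proposition 2, we assume $\log\Phi\le(\log N)^{O(1)}$, and constants may depend on this exponent.

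**Definition 1. (DAG-Structured Clustering (Monath et al., 2021))** *A DAG-structured clustering is a family $\mathcal D$ of subsets of $X$ that includes $X$ and all singletons.*

Its members are the nodes, ordered by inclusion, and its size is $|\mathcal D|$. Given a nonempty set of centers $S\subseteq X$, an *assignment* is a map $\pi:X\to S$ that fixes each center. It is *$\mathcal D$-consistent* if $\pi^{-1}(s)\in\mathcal D$ for all $s\in S$.

**Definition 2. (Universality)** *For $1\le p<\infty$, $\mathcal D$ is $(\alpha,p)$-universal if, for every $S$ and every $w:X\to\mathbb R_{\ge0}$, some $\mathcal D$-consistent assignment satisfies*
$$\sum_x w(x)\,d(x,\pi(x))^p\le\alpha^p\sum_x w(x)\,d(x,S)^p .$$
*It is $(\alpha,\infty)$-universal if, for every $S$, some $\mathcal D$-consistent assignment satisfies $d(x,\pi(x))\le\alpha\,d(x,S)$ for all $x$.*

The case $p=\infty$ implies all the others. Since $S$ is arbitrary, the definition accommodates any constraints or opening costs on centers. Zero weights accommodate outliers and subpopulations. Centers outside $X$ cost an extra factor of at most $2$, by moving each to its nearest data point.

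No tree on three or more points is universal for any $\alpha$. A tree contains at most one partition into two parts, so two centers on the same side admit no consistent assignment.

## 3 Universal DAG-Structured Clustering

Our plan is to let each center mark a few nodes of an auxiliary tree, and to make its cluster depend on little besides its own marks.

Let $L=\lceil\log_2\Phi\rceil$. A *multiscale partition* is a sequence $(P_i)_{i\in\mathbb Z}$ of partitions of $X$ in which $P_i$ refines $P_{i+1}$, cells of $P_i$ have diameter at most $2^i$, and $P_i=\{X\}$ for $i\ge L$. Cells at negative levels are singletons. We write $P_i(x)$ for the cell containing $x$.

Insert a balanced binary tree between each cell and its children. This gives an ordered binary tree $\mathcal T$ whose nodes are intervals in the left-to-right order of $X$. Fix $h=(\log N)^{O(1)}$, with $h\ge L+2$, that bounds the number of nodes on a root-to-leaf path.

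### 3.1 Warmup: Partitions from Marked Nodes

Fix $A\ge1$. A *mark of $y$ at level $i$* is a cell $v\in P_i$ with $d(y,v)\le A2^i$.

**Algorithm 1** EXTRACT

**Input:** centers $S$ and, for each $y\in S$, a list $M(y)$ of marks of $y$ that includes $\{y\}$.

1. Let the *owner* of each listed cell be a closest center among those listing it.
2. Let $v_1,\dots,v_t$ be the inclusion-minimal listed cells, from left to right.
3. For each $l<t$, cut the order of $X$ between the two children of the lowest common ancestor of $v_l$ and $v_{l+1}$.
4. Assign the resulting interval containing $v_l$ to the owner of $v_l$.

**Lemma 1.** *Algorithm 1 returns an assignment $\pi$ with these properties.*

*(a) If $P_j(x)$ contains a listed mark, then $\pi(x)$ owns a minimal listed mark inside $P_j(x)$.*

*(b) If $P_j(x)$ contains a listed mark of level at most $j$, then $d(x,\pi(x))\le(A+1)2^j$.*

*(c) $\pi^{-1}(y)$ belongs to a family of at most $(h^2+1)^{|M(y)|}$ sets determined by $\mathcal T$ and $M(y)$.*

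The proof is in Appendix A.1.

### 3.2 Building DAG-Structures

A center may have competitors at many scales, and it cannot afford marks at all of them. The next lemma distributes this work so that each center is responsible for only three scales.

**Lemma 2. (Three Radii)** *For every $S$, one can give each $y\in S$ a set $R(y)\subseteq[1,\Phi]\cup\{\infty\}$ of at most three radii so that the following holds. For all $s\in S$ and $r>0$, there are $y\in S$ and $\rho\in R(y)$ such that $d(s,y)\le11r$, $\rho>r$, and no center has distance from $y$ in $(3r,\rho)$.*

Thus some center near $s$ is responsible either for scale $r$ or for the next scale at which competitors appear. The proof is in Appendix A.2.

Suppose that, independently of $S$, we have fixed *probe sets* $Q(y,i)$ for $y\in X$ and $i\in\mathbb Z$, each consisting of at most $\tau$ marks of $y$. Fix an integer $\omega\ge1$. Given $S$, we run Algorithm 1 with
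$$M(y)=\{\{y\}\}\ \cup\bigcup_{\rho\in R(y)\setminus\{\infty\}}\ \ \bigcup_{|i-\lfloor\log_2\rho\rfloor|\le\omega}Q(y,i).\tag{1}$$
The inner union includes every $i$ with $2^{-\omega}\rho\le2^i\le2^{\omega-1}\rho$.

### 3.3 Limiting the Size of the DAG-Structures

**Proposition 1. (Size)** *One DAG with $N h^{O(\omega\tau)}$ nodes makes the assignment obtained from (1) consistent for every $S$.*

*Proof.* Each $y\in X$ has at most $(L+2)^3$ possible lists, each of length $O(\omega\tau)$. Take the union of their families from Lemma 1(c), and add $X$ and the singletons. ∎

## 4 Theoretical Analysis

It remains to choose the partitions and probes, and to show that no other construction does substantially better.

### 4.1 Arbitrary and Euclidean Data

**Theorem 1.** *Fix $1\le p<\infty$. For every integer $\kappa\in[20p,\ln N]$, there is an $(\alpha,p)$-universal DAG of size at most*
$$N^{1+10p/\kappa}\exp\!\big(O(2^{32\kappa}(\log\log N)^2)\big),$$
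*with $\alpha=O(\log N/\kappa)$. If $X$ is Euclidean, then $\alpha=O(\sqrt{\log N/\kappa})$.*

*In particular, $\kappa=\lfloor\frac1{64}\log_2\ln N\rfloor$ gives $N^{1+o(1)}$ nodes, with factors $O(\log N/\log\log N)$ and $O(\sqrt{\log N/\log\log N})$, respectively.*

*Proof Sketch.* At each level, points choose labels by correlated sampling. Each center probes the $2^{32\kappa}$ label sequences that it came closest to choosing. The probability of missing a nearby point at a given level decays like a high power of the ratio of its distance to that level's scale. Lemma 2 supplies a suitable probing center for each point. The union of a few independent DAGs then works for all $S$ and $w$. Appendix A.3 has the complete proof.

We can also protect every point simultaneously.

**Theorem 2.** *For $\alpha>1024$, there is an $(\alpha,\infty)$-universal DAG of size $\exp(O(N^{1024/\alpha}\log N\log\log N))$. For fixed $\delta>0$ and $\alpha=(\ln N)^{1+\delta}$, size $N^{1+O(1/\delta)}$ suffices.*

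The proof, in Appendix A.4, combines Lemma 1 with the metric Ramsey theorem of Mendel and Naor (2007).

### 4.2 Low-Dimensional and Separated Data

The space $X$ has *doubling dimension* at most $\dim$ if every ball is covered by $2^{\dim}$ balls of half its radius.

**Theorem 3.** *If $X$ has doubling dimension at most $\dim$, where $\dim\ge1$, then for every $\varepsilon\in(0,1]$ it has a $(1+\varepsilon,\infty)$-universal DAG with $N(\log N)^{(2/\varepsilon)^{O(\dim)}}$ nodes.*

The proof is in Appendix A.5.

Call a partition *$\gamma$-separated* if its clusters have centers $s_C\in C$ with $d(x,s_{C'})>\gamma\,d(x,s_C)$ whenever $x\in C\ne C'$. This is the center proximity condition of Awasthi et al. (2012). For these centers, the only assignment with pointwise factor $\gamma$ is the partition itself.

**Corollary 1.** *The DAG of Theorem 3 contains every $(1+\varepsilon)$-separated partition of $X$.*

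A tree cannot do this even for $\{0,1,2\}\subset\mathbb R$. Both $\{\{0,1\},\{2\}\}$ and $\{\{0\},\{1,2\}\}$ are $\gamma$-separated for all $\gamma<2$.

### 4.3 Complexity

The following lower bound applies to all DAGs, however they are computed.

**Theorem 4.** *Fix $1\le p\le\infty$, and let $\mathcal D$ be $(\alpha,p)$-universal for $X=\{0,1\}^m$, with $N=2^m$. Under the Hamming metric,*
$$\alpha=\Omega\!\left(\frac{\log N}{\log\log|\mathcal D|}\right).$$
*Under the Euclidean metric, the same bound holds for $\alpha^2$.*

*Proof Sketch.* Choose $k$ random centers and put the weight on noisy copies of them. In any partition into $k$ clusters, large clusters cover half the cube. By hypercontractivity, a fixed large cluster is very unlikely to avoid the weight belonging to other centers. A small DAG therefore has no large cluster that avoids it. Appendix A.6 has the complete proof, which allows each cluster to choose a new center.

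Thus the factors achieved with $N^{1+o(1)}$ nodes cannot be improved, beyond constants, with $\exp(\mathrm{polylog}\,N)$ nodes. The cube has doubling dimension at most $m$, so the exponent in Theorem 3 must also grow exponentially with the dimension.

**Corollary 2. (Space Complexity)** *Let $N$ be a power of two and fix $p\in[1,\infty]$. For $1\le\alpha\le\log N/\log\log N$, the worst-case size of a smallest $(\alpha,p)$-universal DAG is $\exp(N^{\Theta(1/\alpha)})$. For Euclidean data, finite $p$ and $1\le\alpha^2\le\log N/\log\log N$, it is $\exp(N^{\Theta(1/\alpha^2)})$.*

*Proof.* Theorem 4 gives the lower bounds. For bounded $\alpha$, the power set gives the upper bounds. Otherwise use Theorem 2 for general metrics. For Euclidean data, use Theorem 1 with $\kappa=\lceil C\ln N/\alpha^2\rceil$ and a large constant $C$. The restrictions on $\alpha$ absorb the logarithmic factors. ∎

Finally, almost linear size requires some restriction on the spread.

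**Proposition 2. (Unbounded Spread)** *For all $\alpha$ and $p$, there are $N$ points on the line for which every $(\alpha,p)$-universal DAG has $\Omega(N^{3/2})$ nodes.*

The proof is in Appendix A.7.

## 5 Related Work

**DAGs.** The closest work is Monath et al. (2021), whose structure and notion of consistency we use. Their separation conditions concern general linkage functions and differ from center proximity. Pyramids (Diday, 1987) are earlier overlapping structures built from intervals of a linear order. The cluster trellis (Greenberg et al., 2018) holds all partitions by using the power set. We know of no previous subexponential bound for Definition 2.

**Hierarchies.** For a fixed objective and fixed weights, one tree approximates an optimal solution for every $k$ within a constant (Dasgupta and Long, 2005; Lin et al., 2010). Draganov et al. (2025) derive an optimal hierarchy for each standard center-based objective on an ultrametric. In our setting the clusters are stored before the weights and centers are known.

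**Universal solutions.** Ganesh et al. (2021) fix $k$ centers before seeing the clients and bound the regret. Approximate Voronoi diagrams (Har-Peled, 2001; Arya and Malamatos, 2002) divide space into simple cells for a given set of sites. The probes in Theorem 3 follow their approximation of balls by cells. Here each site must receive a single set, drawn from a pool shared by all sets of sites.

**Tree embeddings.** Random trees preserve distances within $O(\log N)$ in expectation (Fakcharoenphol et al., 2004). This does not control squared distances, for which Cohen-Addad et al. (2020) use several trees. Sparse partitions bound the number of cells meeting a ball (Jia et al., 2005), and Bhore et al. (2026) give sharper bounds in expectation. Placing trees for different point classes side by side, as in Theorem 2, follows Gupta et al. (2006).

**Hashing.** Our labels use the Poisson sampling of Li and El Gamal (2018), which Li and Anantharam (2019) apply across scales. For general metrics they are a variant of exponential shifts (Miller et al., 2013). Examining several likely buckets is the idea of multi-probe search (Panigrahy, 2006; Lv et al., 2007). The use of hypercontractivity on noisy random points comes from near-neighbor lower bounds (Motwani et al., 2006; Panigrahy et al., 2010).

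## 6 Conclusion

A DAG only slightly larger than a tree can approximate every center-based partition under every weighting. We have determined the best possible factor for general and Euclidean metrics, and the size needed to improve it. These results concern representational capacity, and their constants are too large for direct use. It remains open whether polynomial size permits factor $O(\log N/\log\log N)$ at every point simultaneously.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The minimal marks are disjoint intervals, and the $l$th cut lies between $v_l$ and $v_{l+1}$. The cuts therefore produce intervals $I_1,\dots,I_t$ with $v_l\subseteq I_l$. Each center owns its singleton, so $\pi$ is an assignment.

(a) Let $x\in I_l$, and suppose that $u=P_j(x)$ contains a minimal mark $v_{l'}$. We show that $v_l\subseteq u$. If $l'>l$, the interval $u$ has points on both sides of the $l$th cut, so it contains the two leaves adjacent to that cut. As a node of $\mathcal T$, it contains their lowest common ancestor. This is also the lowest common ancestor of $v_l$ and $v_{l+1}$, so $v_l\subseteq u$. The case $l'<l$ is symmetric.

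(b) If $v_l\subsetneq u$, every level at which $v_l$ is a cell is below $j$. If $v_l=u$, minimality forces the given mark to equal $v_l$. In either case some center lists $v_l$ at a level at most $j$, so its owner is within $A2^j$ of it. Add $\operatorname{diam}(u)\le2^j$.

(c) Each end of $I_l$ is either an end of the order or the boundary between the children of a strict ancestor of $v_l$. Hence each member of $M(y)$ contributes to $\pi^{-1}(y)$ either nothing or one of at most $h^2$ intervals. ∎

### A.2 Proof of Lemma 2

Order $S$ by farthest-first traversal (Gonzalez, 1985). Let $\lambda(y)$ be the distance from $y$ to the set of its predecessors, with $\lambda=\infty$ for the first center. For any other $y$, every center is within $\lambda(y)$ of a predecessor of $y$. Applying this to the first center with $\lambda\le r$, if there is one, gives:

$(*)$ For every $r>0$, each center is within $r$ of a center with $\lambda>r$.

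Let $\lambda^+(y)$ be the smallest distance from $y$ to a center that exceeds $2\lambda(y)$. Empty minima are $\infty$. Set
$$R(y)=\{d(y,S\setminus\{y\}),\ \lambda(y),\ \lambda^+(y)\}.$$
Given $s$ and $r$, use $(*)$ to choose $t$ with $d(s,t)\le8r$ and $\lambda(t)>8r$. Every other center within $8r$ of $t$ comes after $t$.

First suppose some center $z$ has $r<d(z,t)\le2r$. By $(*)$, some $y$ has $d(y,z)\le r$ and $\lambda(y)>r$. Then $y\ne t$ and $d(y,t)\le3r$, so $\lambda(y)\le3r$. Take $\rho=\lambda(y)$.

Otherwise, let $G$ be the set of centers within $r$ of $t$. All other centers are farther than $2r$ from $t$. If $G=\{t\}$, take $y=t$ and $\rho=d(t,S\setminus\{t\})$.

If $G\neq\{t\}$, let $y$ be the earliest member of $G\setminus\{t\}$, so that $\lambda(y)\le r$. Each $z\in G$ is within $\lambda(y)$ of a predecessor of $y$. That predecessor is within $2r$ of $t$, so it lies in $G$ and must be $t$. Hence all of $G$ is within $2\lambda(y)$ of $y$. Centers outside $G$ are farther than $r$ from $y$, so $\rho=\lambda^+(y)>r$. No center has distance from $y$ in $(2\lambda(y),\rho)$, which contains $(3r,\rho)$.

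In every case $d(s,y)\le11r$. ∎

### A.3 Proof of Theorem 1

Set $A=1$ and $\tau=2^{32\kappa}$. Set $\sigma=24\ln N/\kappa$ in the general case and $\sigma=\sqrt{40\ln N/\kappa}$ in the Euclidean case. In both cases $\sigma\ge1$.

**Partitions.** At each level $0\le i<L$, give each $x$ a probability density $f_x$.

- *General case:* $f_x(z)\propto e^{-\beta_i d(x,z)}$ on $X$ with counting measure, where $\beta_i=12\ln N/2^i$.
- *Euclidean case:* $f_x$ is the Gaussian density with mean $x$ and covariance $\beta_i^{-2}I$, where $\beta_i=\sqrt{40\ln N}/2^i$.

Independently at each level, draw a unit-intensity Poisson process of atoms $a=(z,t)$, with $z$ in the underlying space and $t>0$. The *arrival time* of $a$ at $x$ is $T_x(a)=t/f_x(z)$. The *label* $a_x=(z_x,t_x)$ is the first atom to arrive at $x$. By the Poisson mapping theorem, the arrival times at $x$ form a rate-one Poisson process, and $z_x$ has density $f_x$.

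For $0\le i<L$, let $P_i$ group the points whose labels agree at all levels $i,\dots,L-1$. Lower levels consist of singletons, and higher levels equal $\{X\}$.

Two points at distance $\ell$ share their level-$i$ label with probability at most $\int\min(f_x,f_y)\le\int\sqrt{f_xf_y}$. In the general case this is at most $Ne^{-\beta_i\ell/2}$, since the normalizing sums are at least $1$. In the Euclidean case it equals $e^{-\beta_i^2\ell^2/8}$. Either bound sums to at most $2N^{-5}$ over the levels with $2^i<\ell$. So all diameter bounds hold with probability at least $1-N^{-3}$. We do not condition on this event below.

**Probes.** Fix $y$ and $b\ge0$. The *gap* of an atom is $g(a)=\ln(T_y(a)/T_y(a_y))\ge0$, computed at its own level. The *score* of a sequence $(a_l)_{b\le l<L}$, with one atom from each level, is
$$\max_l\,2^{(l-b)/2}g(a_l).$$
Select the $\tau$ sequences of lowest score, breaking ties by a fixed rule. If $b\ge L$, select just the empty sequence.

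For a selected sequence and $j\ge b$, let $v_j$ be the set of points having label $a_l$ at every level $j\le l<L$. These sets increase with $j$ and eventually equal $X$. Put into $Q(y,b)$, as a mark at level $j$, the first $v_j$ that is nonempty and within $2^j$ of $y$. For $b<0$, let $Q(y,b)$ be empty.

Call $(x,y,b)$ *admissible* if $x\ne y$ and $2^b\ge\sigma d(x,y)$. For $j\ge b$, write
$$\delta_j=\sigma d(x,y)/2^j\le2^{-(j-b)}.$$
Say that level $j$ is *missed* if $P_j(x)$ contains no member of $Q(y,b)$ of level at most $j$. Levels $j\ge L$ are never missed.

**Lemma 3.** *For an admissible triple, level $j$ is missed with probability at most $3\delta_j^{\kappa/2}$.*

*Proof.* Consider the sequence that uses the labels of $x$ at levels $l\ge j$ and the labels of $y$ below $j$. Its set $v_j$ is $P_j(x)$, which is within $2^j$ of $y$. So level $j$ is not missed if this sequence is selected.

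We first bound its score. At each level $T_x(a_x)\le T_x(a_y)$, and therefore
$$g(a_x)\le\ln\frac{f_x(z_x)}{f_y(z_x)}+\ln\frac{f_y(z_y)}{f_x(z_y)}.$$
In the general case the normalizers cancel, and at level $l$ the right side is at most $2\beta_ld(x,y)=\kappa\delta_l$.

In the Euclidean case each term has the form $\kappa\delta_l^2/2+\sqrt\kappa\,\delta_l\xi$, with $\xi$ standard normal. The sum is at most $3\kappa\delta_l^{3/4}$ unless one of the two normals exceeds $\sqrt\kappa\,\delta_l^{-1/4}$. This has probability at most
$$\exp(-\kappa\delta_l^{-1/2}/2)\le\delta_l^{\kappa/2},$$
using $\Pr(\xi>u)\le\frac12e^{-u^2/2}$ and $e^{-u/2}\le1/u$.

Sum over $l\ge j$ and use $2^{(l-b)/2}\le\delta_l^{-1/2}$. In both cases, except with probability $2\delta_j^{\kappa/2}$, the score is at most
$$\theta=3\kappa\delta_j^{1/4}.$$

We next count the sequences of score at most $\theta$. Their number is $Z=\prod_l n_l$, where $n_l$ counts the level-$l$ atoms of gap at most $\gamma_l=\theta2^{-(l-b)/2}$. The $n_l$ are independent, and $\sum_l\gamma_l\le11\kappa\delta_j^{1/4}$.

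Given the first arrival time $T\sim\mathrm{Exp}(1)$ at $y$, the variable $n_l-1$ is Poisson with mean $(e^{\gamma_l}-1)T$. Hence $n_l$ is geometric on $\{1,2,\dots\}$ with mean $e^{\gamma_l}$. This is the law at time $\gamma_l$ of the Yule process, which starts at $1$ and jumps from $n$ to $n+1$ at rate $n$. For $q\ge1$, convexity gives $(1+1/n)^q-1\le(2^q-1)/n$, so
$$\frac{d}{d\gamma}\mathbb E\,n^q=\mathbb E\big[n((n+1)^q-n^q)\big]\le2^q\,\mathbb E\,n^q .$$
Thus $\mathbb EZ^q\le\exp(2^q\sum_l\gamma_l)$. Choose $q$ with $2^q=2\delta_j^{-1/4}$. By Markov's inequality,
$$\Pr(Z>\tau)\le e^{22\kappa}\tau^{-q}=e^{22\kappa}2^{-32\kappa}\delta_j^{8\kappa}\le\delta_j^{8\kappa}.$$
If $Z\le\tau$, every sequence of score at most $\theta$ is selected. Adding the two failure probabilities proves the lemma. ∎

**Repetition.** For an admissible triple, let $Y$ be the maximum of $1$ and the values $1/\delta_j$ over missed levels $j$. Lemma 3 gives $\Pr(Y>u)\le6u^{-\kappa/2}$ for $u\ge1$. Since $\kappa\ge20p$,
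$$\mathbb EY^p\le1+\frac{6p}{\kappa/2-p}\le2.$$

Let $U=N^{10/\kappa}$, so that $U^p\le\sqrt N$. Draw $K=\lceil6U^p\ln N\rceil$ independent copies of the partitions and probes. For a fixed triple, some copy has $Y>U$ with probability at most $6KN^{-5}$. By the Chernoff bound, the average of $\min(Y,U)^p$ over the copies exceeds $4$ with probability at most $\exp(-2K/(3U^p))\le N^{-4}$.

There are at most $N^2L$ admissible triples with $b<L$, and $Y=1$ for the others. So with probability $1-o(1)$, every copy satisfies the diameter bounds and
$$\text{the average of }Y^p\text{ over the copies is at most }4\text{ for every admissible triple.}\tag{2}$$
Fix such copies. Let $\mathcal D$ be the union of their DAGs from Proposition 1, with $\omega=\lceil\log_2(48\sigma)\rceil$. Both $\omega$ and $\log h$ are $O(\log\log N)$, so its size $KNh^{O(\omega\tau)}$ is as claimed.

**Cost.** Fix $S$ and $x\notin S$, and let $D=d(x,S)$. Apply Lemma 2 to a nearest center of $x$, with $r=D$. We obtain $y$ and $\rho>D$ such that $\ell=d(x,y)\le12D$ and no center has distance from $y$ in $(3D,\rho)$. If $\rho=\infty$, every center is within $15D$ of $x$, and (3) below holds with $Y=1$.

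Otherwise, let $b$ be the least integer with $2^b\ge\max(\sigma\ell,\rho/8)$. Then $\rho/8\le2^b\le24\sigma\rho$, so $Q(y,b)\subseteq M(y)$. The triple $(x,y,b)$ is admissible and does not depend on the copy.

In a given copy, let $J\ge b$ be the first level not missed. Lemma 1(b) gives $d(x,\pi(x))\le2^{J+1}$. There are three cases.

- If $J>b$, then $Y\ge1/\delta_{J-1}$, so $2^{J+1}\le4\sigma\ell Y$.
- If $J=b$ and $\sigma\ell\ge\rho/8$, then $2^{J+1}\le4\sigma\ell$.
- If $J=b$ and $\sigma\ell<\rho/8$, then $d(y,\pi(x))\le\ell+2^{b+1}<\rho$. Hence $d(y,\pi(x))\le3D$ and $d(x,\pi(x))\le15D$.

In all cases,
$$d(x,\pi(x))\le48\sigma\,Y\,d(x,S).\tag{3}$$
Raise (3) to the power $p$, sum with weights $w$, and average over the copies using (2). Centers contribute zero. Some copy therefore satisfies Definition 2 with $\alpha=192\sigma$. ∎

### A.4 Proof of Theorem 2

We use Theorem 1.1 of Mendel and Naor (2007): for $\varepsilon\in(0,1)$, every $n$-point metric space has a subset of size at least $n^{1-\varepsilon}$ carrying an ultrametric $u$ with $d\le u\le(128/\varepsilon)d$.

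Take $\varepsilon=1024/\alpha$ and remove such subsets repeatedly. Each step removes at least an $N^{-\varepsilon}$ fraction of the remaining points. This divides $X$ into $q$ classes, where
$$q\le1+\frac{\ln N}{-\ln(1-N^{-\varepsilon})}\le1+N^\varepsilon\ln N.$$
For $i<L$, let $P_i$ consist of the closed ultrametric balls of radius $2^i$ within each class. Set $A=1$.

Each $y$ lists one mark per class. Let $z$ be a point of the class nearest to $y$. The mark is $P_i(z)$, for the least $i\ge-1$ with $2^i\ge d(y,z)$. These lists include $\{y\}$ and do not depend on $S$. Lemma 1(c) therefore gives a DAG of size $Nh^{O(q)}$.

Let $x\notin S$ have a nearest center $y$ at distance $D$, and let $z$ be the point chosen by $y$ in the class of $x$. Then $d(y,z)\le D$ and $u(x,z)\le256D/\varepsilon$. For the least $j$ with $2^j\ge256D/\varepsilon$, the cell $P_j(x)$ contains this mark of $y$, whose level is at most $j$. Lemma 1(b) gives $d(x,\pi(x))\le2^{j+1}\le\alpha D$.

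This proves the first size bound. When $\alpha=(\ln N)^{1+\delta}$, we have $1-N^{-\varepsilon}\le1024(\ln N)^{-\delta}$. Then $q=O(\log N/(\delta\log\log N))$, which gives the second. ∎

### A.5 Proof of Theorem 3

We use a standard net tree. Let $X_i=X$ for $i<0$. For $0\le i<L$, let $X_i$ be a maximal subset of $X_{i-1}$ with pairwise distances above $2^{i-2}$. Link each point of $X_{i-1}$ to a nearest point of $X_i$, and let $P_i$ group points by their ancestor in $X_i$. Every point is within $2^{i-1}$ of that ancestor, so this gives a multiscale partition.

Set $A=15/\varepsilon$ and $\omega=\lceil\log_2(8A)\rceil$. Let $Q(y,i)$ consist of all cells of $P_i$ within $A2^i$ of $y$. For $i<L$, their net points are $2^{i-2}$-separated and lie within $(A+1)2^i$ of $y$. Hence $\tau\le A^{O(\dim)}$, and Proposition 1 gives the size bound.

Fix $x\notin S$, and put $D=d(x,S)$ and $r=D/A$. Apply Lemma 2 to a nearest center of $x$, obtaining $y$ and $\rho$. Then $\ell=d(x,y)\le D+11r\le2D$. If $\rho=\infty$, every center is within $D+14r$ of $x$.

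Otherwise, let $i$ be the least integer with $A2^i\ge\ell$. Then $2^i<4r<4\rho$.

*Case 1: $2^i\ge\rho/(8A)$.* Here $y$ lists $P_i(x)$. By Lemma 1(a), $\pi(x)$ owns a mark $v\subseteq P_i(x)$. If $v=P_i(x)$, the ownership rule gives $d(\pi(x),v)\le d(y,v)\le\ell$. If not, $v$ has level below $i$, so $d(\pi(x),v)\le A2^{i-1}<\ell$. Either way,
$$d(x,\pi(x))\le\ell+2^i\le D+15r.$$

*Case 2: $2^i<\rho/(8A)$.* Let $j>i$ be the least integer with $2^j\ge\rho/(8A)$. Then $y$ lists $P_j(x)$, and Lemma 1(b) gives
$$d(y,\pi(x))\le\ell+(A+1)2^j\le3A2^j<\rho.$$
By Lemma 2, $d(y,\pi(x))\le3r$, so $d(x,\pi(x))\le D+14r$.

Since $15r=\varepsilon D$, the theorem follows. ∎

### A.6 Proof of Theorem 4

It suffices to treat finite $p$. Set
$$k=\lfloor N^{1/20}\rfloor,\qquad\eta=\frac{\ln(100\ln|\mathcal D|)}{\ln k}.$$
We must show that $\alpha=\Omega(1/\eta)$ in the Hamming case and $\alpha^2=\Omega(1/\eta)$ in the Euclidean case. Since $\alpha\ge1$, we may assume $\eta\le1/1024$. Since $|\mathcal D|\ge N$, we have $\eta m\ge p$ for large $N$.

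Let $\nu_s$ be the distribution obtained from $s$ by flipping each bit independently with probability $\eta$. The hypercontractive inequality (Bonami, 1970) states that, under the uniform measure, the operator $Tg(s)=\mathbb E_{x\sim\nu_s}g(x)$ satisfies $\|Tg\|_2\le\|g\|_{1+(1-2\eta)^2}$. For a set $C$ of density $\mu(C)=\mu$, the function $f(s)=\nu_s(C)$ therefore satisfies
$$\mathbb Ef=\mu,\qquad\mathbb Ef^2\le\mu^{2/(1+(1-2\eta)^2)}\le\mu^{1+\eta}.$$

**Choosing the instance.** Draw $s_1,\dots,s_k$ independently and uniformly. Call $C$ *large* if $\mu(C)\ge1/(2k)$. Apply the exponential moment method with $e^{-u}\le1-u+u^2/2$ for $u\ge0$. For each large $C$ and each index $i$, it gives
$$\Pr\Big[\sum_{j\ne i}\nu_{s_j}(C)\le\tfrac{(k-1)\mu}2\Big]\le\exp\Big(-\frac{(k-1)\mu^2}{8\,\mathbb Ef^2}\Big)\le e^{-k^\eta/32}\le|\mathcal D|^{-3}.$$
By Hoeffding's inequality, some pair of centers differs in fewer than $m/4$ bits with probability at most $k^2e^{-m/8}=o(1)$.

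We can therefore fix $S=\{s_1,\dots,s_k\}$ with pairwise Hamming distances at least $m/4$ and
$$\sum_{j\ne i}\nu_{s_j}(C)\ge\frac{(k-1)\mu(C)}2\quad\text{for all }i\text{ and all large }C\in\mathcal D.\tag{4}$$
Let $w=\frac1k\sum_j\nu_{s_j}$.

**The nearest-center cost.** Let $B\sim\mathrm{Bin}(m,\eta)$ and $q=\lceil p\rceil$. Expand $B^q$ over tuples of coordinates. Each successive coordinate either repeats one of at most $q-1$ earlier ones or contributes a new factor $\eta$. Thus $\mathbb EB^q\le(\eta m+q-1)^q$, and $\|B\|_p\le2\eta m$. The nearest-center $\ell_p$ cost is therefore at most $2\eta m$ in the Hamming case and $\sqrt{2\eta m}$ in the Euclidean case.

**The cost in $\mathcal D$.** Take any partition into at most $k$ members of $\mathcal D$, with an arbitrary center $c_C$ for each cluster $C$. Let $r_0=m/8$ in the Hamming case and $r_0=\sqrt m/4$ in the Euclidean case. At most one $s_i$ is at distance less than $r_0$ from $c_C$.

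Draw $j$ uniformly and then $x\sim\nu_{s_j}$, so that $x$ has law $w$. Large clusters cover at least half the cube. By (4), with probability at least $(k-1)/(4k)\ge1/8$, the center of the cluster containing $x$ is at distance at least $r_0$ from $s_j$.

By Markov's inequality, $x$ differs from $s_j$ in more than $16\eta m$ bits with probability at most $1/16$. Also $16\eta m\le m/64$. Hence, with probability at least $1/16$, the distance from $x$ to its cluster's center is at least $m/16$ in the Hamming case and $\sqrt m/8$ in the Euclidean case.

The $\ell_p$ cost is thus at least $m/256$ or $\sqrt m/128$, respectively. Comparing with the nearest-center cost gives $\alpha\ge1/(512\eta)$ and $\alpha\ge1/(128\sqrt{2\eta})$. ∎

### A.7 Proof of Proposition 2

Let $x_i=(\alpha N+2)^i$ for $1\le i\le N$. For $1<a<b\le N$, take $S=\{x_1,x_a,x_b\}$. Universality gives a consistent assignment with $d(x,\pi(x))\le\alpha N\,d(x,S)$ for all $x$. For finite $p$, this follows by using the weights $d(x,S)^{-p}$ outside $S$.

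No point can then be assigned to a center of larger index. So $a$ is both the first index missing from the cluster of $x_1$ and the first index in the cluster of $x_a$. Moreover, $b$ is the first index missing from their union, so these two clusters determine $b$.

Let $u_a$ count the nodes whose first missing index is $a$, and let $v_a$ count those whose first index is $a$. We have shown that $u_av_a\ge N-a$. Therefore
$$2|\mathcal D|\ge\sum_{a=2}^{N-1}(u_a+v_a)\ge2\sum_{a=2}^{N-1}\sqrt{N-a}=\Omega(N^{3/2}).\qquad∎$$
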